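# Polynomial-size ReLU networks approximate linear MPC laws in the Lipschitz norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani and Goulart certify a neural network approximation of a model predictive control (MPC) law through two numbers: the largest approximation error and the Lipschitz constant of that error. Making the second one small over the whole domain forces the network to reproduce exactly the boundaries between the affine pieces of the law, which may be exponentially many. For linear plants with quadratic cost and polytopic constraints, we prove that networks of rectified linear units (ReLUs) can nevertheless bring both numbers below $\varepsilon$ with size polynomial in the dimensions, the horizon and $\log(1/\varepsilon)$. For real data we assume linearly independent active constraints, and the size also depends polynomially on the logarithm of a condition number. For rational data no constraint qualification is needed, and the size also depends polynomially on the length of the data. The latter result extends to every efficiently computable continuous piecewise-affine map with short rational coefficients on a polytope. The networks are constructed rather than trained, and the guarantees refer to exact arithmetic.

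## I. Introduction

For a constrained linear plant, model predictive control (MPC) defines a continuous piecewise-affine (PWA) feedback law [2]. This law can be evaluated by solving a quadratic program (QP) at every sampling instant. It can also be stored region by region, but the number of regions may be exponential. Networks of rectified linear units (ReLUs) are PWA as well, and are widely used as compact substitutes.

Fabiani and Goulart [1] showed that the stability of such a substitute can be certified from the worst-case value and the Lipschitz constant of the approximation error. They need the Lipschitz bound only around the origin, and warn that imposing it on the whole state set may call for a more complex network. They close by asking for limits on the complexity of approximations with provable guarantees.

The two quantities behave very differently. The worst-case error is small if the kinks of the network lie near those of the MPC law. The Lipschitz constant of the error is small only if the kinks coincide. A global Lipschitz bound therefore appears to demand the whole explicit solution. We show that it can be met at polynomial cost.

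### A. Related works

The exact ReLU representation of Karg and Lucia [3] has a size governed by the number of regions. Li and You [4] give size bounds for uniform approximation with closed-loop guarantees, which are exponential in the state dimension. Unrolling a first-order solver gives small networks with small uniform error [5]. The derivatives of unrolled solvers converge almost everywhere under suitable conditions [6], but need not converge uniformly (Example II.2). Approximation rates in $W^{1,\infty}$ are known for smooth targets [7], which excludes constrained MPC laws. Computing the Lipschitz constant of a multi-parametric QP is APX-hard [8].

The closest work concerns exact computation. Kolman, Koreček and Tiwary [9] construct polynomial-size ReLU networks for the support functions of tractable integral polytopes. They describe concurrent preprints by Barez and by Black, Hertrich, Kober, Loho and Stargalla [9, §1.3]. The last of these covers efficiently computable homogeneous piecewise-linear functions with short *integer* coefficients. For rational polytopes, [9] needs an additional gate that solves a linear program in order to divide.

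These theorems do not cover MPC laws, whose gains have denominators that change with the active set. For real data there is also no integer lattice to work with, and rounding the data moves the kinks.

We borrow from [9] the encoding of bits at a variable scale, and the idea of enlarging a subspace on which the gain is known. Repeating a computation with several rounding shifts appears in the two preprints described there. Our rational pivot rule uses the Diophantine approximation argument of Frank and Tardos [10]. The main new ingredient is a way of combining computations with inexact divisions so that the error has small slope everywhere. It uses no lattice, and hence also applies to real data.

### B. Summary of contributions

- For real data satisfying the linear independence constraint qualification (LICQ), we approximate the MPC law in the Lipschitz norm with polynomially many neurons. The dependence on accuracy and conditioning is polylogarithmic.
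- For rational data we remove LICQ, cover the whole feasible set, and build the network in randomized polynomial time.
- We extend the rational result to efficiently computable PWA maps with short coefficients.
- For rational, strictly feasible MPC problems whose optimal cost is a Lyapunov function, we obtain a controller that also satisfies all constraints exactly and stabilizes the entire state set.

### C. Paper organization

The problem is formulated in §II and the results are stated in §III. After some preliminaries in §IV, we prove a general construction in §V and apply it in §VI. Consequences and limitations are discussed in §VII.

### Notation

The symbol $\|\cdot\|$ denotes the $\infty$-norm and its induced matrix norm, and $\|\cdot\|_2$ their Euclidean counterparts. An orthogonal projector on $\mathbb R^\nu$ thus has $\|\Pi\|\le\nu$. The Lipschitz constant of $h$ on $\mathcal D$ with respect to $\|\cdot\|$ is $\mathcal L(h,\mathcal D)$. Unit vectors are written $\mathbf e_i$. We put $\operatorname{clip}(w,\theta)=\max\{-\theta,\min\{w,\theta\}\}$. Maxima, minima and clips of vectors are componentwise. The *length* of a rational object is its binary encoding length, and $\operatorname{poly}(\cdot)$ is a polynomial bound that does not depend on the instance. Throughout, $\varepsilon\in(0,1/2)$.

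## II. An approximation problem in the Lipschitz norm

Consider the plant $x^+=Ax+Bu$, with $x\in\mathcal X\subset\mathbb R^n$ and $u\in\mathcal U\subset\mathbb R^m$, and the optimal control problem

$$
\begin{aligned}
V_T(x)=\min_{v}\ &\tfrac12x_T^\top Px_T+\tfrac12\sum_{i=0}^{T-1}\big(x_i^\top Qx_i+v_i^\top Rv_i\big)\\
\text{s.t. }&x_0=x,\quad x_{i+1}=Ax_i+Bv_i\in\mathcal X,\quad v_i\in\mathcal U .
\end{aligned}\tag{1}
$$

**Standing Assumption II.1.** The sets $\mathcal X$ and $\mathcal U$ are polytopes with the origin in their interior, $R\succ0$, and $P,Q\succeq0$. □

After eliminating the states and completing the square with $z=v+H^{-1}Dx$, problem (1) becomes

$$
\min_z\ \tfrac12z^\top Hz\quad\text{s.t.}\quad Nz\le d+Sx,\tag{2}
$$

with $H\succ0$ and $p$ constraints. Let $\mathcal X_T$ be the set of states in $\mathcal X$ at which (2) is feasible. The optimizer $z(x)$ is continuous on $\mathcal X_T$ [2]. The MPC law is

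$$
u_{\rm MPC}(x)=C\big(z(x)-H^{-1}Dx\big),\qquad C=[I\ \,0\ \cdots\ 0].\tag{3}
$$

We write $M=NH^{-1}N^\top$, and $\sigma(x)=d+Sx-Nz(x)$ for the slack.

Given a ReLU network $u_{\rm NN}$ and a convex set $\mathcal D\subseteq\mathcal X_T$, let $e=u_{\rm NN}-u_{\rm MPC}$. We seek a small network such that

$$
\sup_{x\in\mathcal D}\|e(x)\|\le\varepsilon\qquad\text{and}\qquad\mathcal L(e,\mathcal D)\le\varepsilon.\tag{4}
$$

**Example II.2.** The minimizer of $\frac12(z-x)^2$ over $|z|\le1$ is $\operatorname{clip}(x,1)$. Starting from zero, $k\ge1$ projected gradient steps with step size $1/2$ return $\operatorname{clip}((1-2^{-k})x,1)$. On $[-2,2]$ the worst-case error is $2^{-k}$, but the Lipschitz constant of the error is $1-2^{-k}$. □

This failure is generic. The next statement is proved in the Appendix.

**Proposition II.3.** Suppose that $u_{\rm MPC}$ has gains $K_1$ and $K_2$ on two full-dimensional polyhedra in $\mathcal D$ that meet along an $(n-1)$-dimensional face. Fix any ReLU architecture and its weights. Then $\mathcal L(e,\mathcal D)\ge\frac12\|K_1-K_2\|$ for Lebesgue-almost every choice of biases. □

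## III. Size and stability of Lipschitz-accurate controllers

For real data we use a quantitative form of the LICQ assumption made in [1].

**Definition III.1.** Problem (2) is *$\kappa$-regular* on $\mathcal D\subseteq\mathcal X_T$, where $\kappa\ge2$, if for every $x\in\mathcal D$:

1. $\|M\|_2$, $\|S\|_2$, $\|H^{-1}N^\top\|_2$ and $\|d+Sx\|_2$ are at most $\kappa$;
2. $M_{\mathcal A\mathcal A}\succeq\kappa^{-1}I$ for $\mathcal A=\{i:\sigma_i(x)\le\kappa^{-1}\}$. □

If $\mathcal D$ is compact and LICQ holds at the optimizer for each $x\in\mathcal D$, then such a $\kappa$ exists. Otherwise the slacks of some fixed dependent set of rows would tend to zero along a convergent sequence of states, and LICQ would fail at the limit.

**Theorem III.2.**

(i) Let the data be real, and let (2) be $\kappa$-regular on a convex set $\mathcal D\subseteq\mathcal X_T$. Then some ReLU network with $\operatorname{poly}(n,m,p,\log\kappa,\log\frac1\varepsilon)$ neurons satisfies (4).

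(ii) Let the matrices and inequalities in (1) be rational, of total length $\ell$. Then some rational ReLU network of length $\operatorname{poly}(\ell,T,\log\frac1\varepsilon)$ satisfies (4) with $\mathcal D=\mathcal X_T$. No constraint qualification is required. A randomized algorithm finds such a network in time $\operatorname{poly}(\ell,T,\log\frac1\varepsilon)$, with probability at least $1-\varepsilon$. □

Part (ii) follows from a more general result. Call $f:\mathcal D\to\mathbb R^m$ a *$b$-bit PWA map* if:

- $\mathcal D\subset\mathbb R^n$ is a nonempty polytope;
- $f$ is continuous and agrees at each point with one of finitely many affine maps;
- all coefficients of these maps, and of the inequalities defining $\mathcal D$, are fractions whose numerators and denominators are at most $2^b$ in absolute value.

The numbers of pieces and of inequalities are unrestricted.

**Theorem III.3.** There is $\ell_0=\operatorname{poly}(n,b)$ with the following property. Let $f$ be a $b$-bit PWA map. Suppose that a Boolean circuit with $s_0$ gates evaluates $f$ at all rational points of $\mathcal D$ of length at most $\ell_0$. Then there is a rational ReLU network $\hat f$ of length $\operatorname{poly}(n,m,b,s_0,\log\frac1\varepsilon)$ such that $e=\hat f-f$ satisfies (4). It can be computed from the circuit in randomized polynomial time, with success probability at least $1-\varepsilon$. □

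For small $\varepsilon$, (4) gives both error bounds required in [1], at a cost polylogarithmic in the thresholds. The following consequence, proved in the Appendix, holds on all of $\mathcal X$ rather than on a sublevel set of $V_T$, and needs no projection of the output.

**Corollary III.4.** Let the data be rational, of length $\ell$. Suppose that for some $c_1\in(0,1)$ and every $x\in\mathcal X$, problem (2) is strictly feasible and

$$
V_T(Ax+Bu_{\rm MPC}(x))\le V_T(x)-c_1\|x\|_2^2.\tag{5}
$$

Then some network of length $\operatorname{poly}(\ell,T,\log\frac1{c_1},\log\frac1\varepsilon)$ satisfies (4) on $\mathcal X$, and

$$
u_{\rm NN}(x)\in\mathcal U,\qquad Ax+Bu_{\rm NN}(x)\in\mathcal X\qquad\text{for all }x\in\mathcal X .
$$

Under this network the origin is exponentially stable and attracts all of $\mathcal X$. □

## IV. Mathematical background

### A. Flat maps

**Definition IV.1.** A map $h$ on a subset of $\mathbb R^\nu$ is *$\beta$-flat* if there is a finite set of matrices $E$, all with $\|E\|\le\beta$, such that at each point $h(y)=Ey$ for one of them. □

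Flatness can be checked componentwise. Its constants add under sums. It is preserved by any pointwise choice among finitely many $\beta$-flat maps, continuous or not, and hence by maxima and minima.

**Lemma IV.2.** A continuous $\beta$-flat map $h$ on a convex set is $\beta$-Lipschitz and satisfies $\|h(y)\|\le\beta\|y\|$. □

*Proof.* The second claim is immediate. For the first, restrict a component of $h$ to a segment. It is a continuous selection from finitely many distinct affine functions of one variable. These cross at finitely many points, and between consecutive crossings the selection cannot change. Summing the increments gives the bound. ■

### B. Boolean computation inside a network

A *wire* is a linear combination of inputs and earlier neurons, and a neuron outputs the positive part of a wire. Maxima, minima and clips of wires cost a constant number of neurons. Since $w=\max\{w,0\}-\max\{-w,0\}$, such a network can be put in layered form with a polynomial increase in size. The networks of §IV and §V have no biases.

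A wire *carries the bit $\chi$ at scale $c$* if its value is $\chi c$, where $c\ge0$ is another wire. The following facts are essentially [9, Lemma 3.2].

**Lemma IV.3.** Suppose that some bits are carried at scale $c$, and let $\lambda>0$ be a constant. A network can:

1. evaluate a Boolean circuit on them at scale $c$, with $O(1)$ neurons per gate;
2. move them to any scale $c'$ with $0\le c'\le\lambda c$;
3. multiply a wire $w$ with $|w|\le\lambda c$ by one of the bits, or by a dyadic number that they encode. □

*Proof.* AND, OR and NOT are $\min$, $\max$ and subtraction from $c$. Next, $\min\{\lambda\chi c,c'\}=\chi c'$ and $\operatorname{clip}(w,\lambda\chi c)=\chi w$. A dyadic number in two's complement is a fixed linear combination of its bits. ■

When the hypotheses fail, these subnetworks still return some value, about which we assume nothing.

**Lemma IV.4.** Fix positive integers $s,L$ and a shift $\xi\in[0,1)$. For $r\in\mathbb R^\nu$ let $\rho=\|r\|$, and for $r\neq0$ let $\omega_i=2^s(r_i/\rho+1)+\xi$. A network with $O(s\nu)$ neurons computes a wire $\gamma\in[0,\rho]$ and further wires such that:

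1. if $\gamma>0$, these wires carry the digits of all $\lfloor\omega_i\rfloor$ at scale $\rho$;
2. if every $\omega_i$ is at distance at least $2/L$ from $\mathbb Z$, then $\gamma=\rho$. □

*Proof.* For each $i$ start from $w=2^s(r_i+\rho)+\xi\rho$. For $j=s+1,\dots,0$ set

$$
\chi_j=\min\{\rho,\max\{0,L(w-2^j\rho)\}\},\qquad \gamma_{ij}=\max\{0,L|w-2^j\rho|-\rho\},
$$

and replace $w$ by $w-2^j\chi_j$. Let $\gamma$ be the minimum of $\rho$ and all the $\gamma_{ij}$.

If $\gamma>0$, then $\chi_j=\rho$ when $w>2^j\rho$ and $\chi_j=0$ otherwise. This is ordinary binary expansion. Under the hypothesis of item 2, $w/\rho$ differs from $\omega_i$ by an integer at every step, by induction. Hence every $\gamma_{ij}$ is at least $\rho$. ■

## V. From pivot rules to ReLU networks

Suppose that $F(y)=G(y)y$, where $G(y)$ is the local gain. Close to a kink, a network can identify $G(y)$ only at a tiny scale, too small to multiply $y$ by it. We therefore identify the gain on a growing sequence of subspaces, and apply each new part only to the residual of $y$ that is still unexplained.

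**Definition V.1.** Let $\mathcal Y\subseteq\mathbb R^\nu$ be convex and $F:\mathcal Y\to\mathbb R^{\nu'}$ continuous. A *pivot rule of complexity $s\ge\nu+\nu'$* for $F$ consists of the following.

- A set of *records* $J\in\{0,1\}^s$, each with a subspace $\mathcal V_J\subseteq\mathbb R^\nu$. We write $\Pi_J$ for the orthogonal projector onto $\mathcal V_J^\perp$. One record $J_0$ has $\mathcal V_{J_0}=\{0\}$.
- For each $y\in\mathcal Y$, a set of records called *valid at $y$*, which includes $J_0$.
- For each $y\in\mathcal Y$, a matrix $G(y)$ from a finite set, with $F(y)=G(y)y$ and $\|G(y)\|\le2^s$.

There must be circuits and networks, independent of $y$, that perform the following tasks for every $\delta\in(0,1/2]$ and all records $J,J'$ valid at a point $y$.

**(P1)** A circuit of size $\operatorname{poly}(s)$ receives $J$, where $\Pi_Jy\ne0$, and any $g\in2^{-s}\mathbb Z^\nu$ within distance $2^{-s}$ of $\Pi_Jy/\|\Pi_Jy\|$. It returns a record valid at $y$ whose subspace strictly contains $\mathcal V_J$.

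**(P2)** A circuit of size $\operatorname{poly}(s,\log\frac1\delta)$ receives $J$ and $J'$. It returns a dyadic matrix within distance $\delta$ of $G(y)P_{JJ'}$, where $P_{JJ'}$ is the orthogonal projector onto $\mathcal V_J+\mathcal V_{J'}$.

**(P3)** A network of size $\operatorname{poly}(s,\log\frac1\delta)$ receives $J$ at a scale $c>0$, and a vector $r$ with $\|r\|\le2c$. It returns $t_J\Pi_Jr$, where the scalar $t_J$ depends only on $J$ and $\delta$, and $|t_J-1|\le\delta$. □

In (P3) the projection must be exact up to a scalar factor. This is what keeps the kinks in place.

**Theorem V.2.** If $F$ has a pivot rule of complexity $s$, there is a network $\Phi$ with $\operatorname{poly}(s,\log\frac1\varepsilon)$ neurons such that $\Phi-F$ is $\varepsilon$-flat on $\mathcal Y$. Outside the blocks (P3), its weights are dyadic numbers of polynomial length. It can be assembled from (P1)–(P3) in randomized polynomial time, with success probability at least $1-\varepsilon$. □

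### A. Residuals at every scale

**Lemma V.3.** There are $K=\operatorname{poly}(s,\log\frac1\varepsilon)$ and $\Gamma=2^{\operatorname{poly}(s)}$ such that, for every $\delta\in(0,1/2]$, a network of size $\operatorname{poly}(s,K,\log\frac1\delta)$ computes $K$ groups of wires, called *nodes*. Node $a$ comprises $c_a\ge0$, $r_a\in\mathbb R^\nu$, $\rho_a=\|r_a\|$, and $s$ further wires. On $\mathcal Y\setminus\{0\}$ the following hold.

(a) One node $o$ has $r_o=y$, $c_o=\|y\|$ and record $J_0$.

(b) If $c_a>0$, node $a$ carries at scale $c_a$ a record $J_a$ valid at $y$. Moreover $r_a=\tau_a\Pi_{J_a}y$, where $\tau_a$ lies in a finite set and $|\tau_a-1|\le\delta$.

(c) On the set where $c_a>0$, the maps $c_a$, $r_a$ and $\rho_a$ are $\Gamma$-flat.

(d) For every $\theta\in(0,\|y\|]$, some node $b$ satisfies $\rho_b\le\theta\le c_b$. □

*Proof.* Let $L$ be the least power of two with $L\ge8\nu^2$.

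*Ideal runs.* Fix shifts $\xi_1,\dots,\xi_\nu\in\{0,\frac1L,\dots,\frac{L-1}L\}$. A run starts from $J_0$. In round $k$ it forms the numbers $\omega_i$ of Lemma IV.4 for $r=\Pi_{J_{k-1}}y$ and $\xi=\xi_k$. It then obtains $J_k$ from (P1) with $g_i=2^{-s}\lfloor\omega_i\rfloor-1$. The run stops when $\Pi_{J_k}y=0$, which happens within $\nu$ rounds. Call it *clean* if all its numbers $\omega_i$ are at distance at least $2/L$ from $\mathbb Z$.

Choose the shifts independently and uniformly. Given the earlier rounds, each coordinate excludes at most four values of $\xi_k$. For fixed $y$, the run is therefore clean with probability at least $1-4\nu^2/L\ge1/2$.

The set of shift sequences that are clean for $y$ is determined by the signs of the linear forms

$$
L2^s(\Pi_Jy)_i-q\,(\Pi_Jy)_j,\qquad q\in\mathbb Z,\quad |q|\le L2^s,
$$

taken over all $J,i,j$. Indeed, these signs identify a largest coordinate of each residual, and locate the normalized coordinates relative to the grid of spacing $1/(L2^s)$. There are $2^{O(s)}$ such forms, and so $2^{O(s\nu)}$ sign patterns.

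By a union bound, as in [11], $O(s\nu)+\log_2\frac1\varepsilon$ independent shift sequences include a clean one for every $y$ simultaneously, with probability at least $1-\varepsilon$. Fix such a collection. It does not depend on $\delta$.

*The network.* For each shift sequence we build nodes $1,\dots,\nu$, with $o$ serving as node $0$. To build node $k$, apply Lemma IV.4 to $r_{k-1}$ with shift $\xi_k$, obtaining $\gamma_k$, and set

$$
\tilde c_k=\min\{2\nu c_{k-1},\gamma_k\},\qquad c_k=\max\{2\tilde c_k-\rho_{k-1},0\}.\tag{6}
$$

Move the digits and the previous record to scale $\tilde c_k$, and evaluate (P1). Obtain $r_k$ by applying (P3) to $r_{k-1}$, with the new record and accuracy $\delta/(2\nu)$. Finally move the new record to scale $c_k$. This is allowed because $\tilde c_k\le\rho_{k-1}$ implies $c_k\le\tilde c_k$.

*Proof of (b).* If $c_k>0$, then $c_{k-1}>0$, $\gamma_k>0$ and $\rho_{k-1}<2\tilde c_k$. By induction $r_{k-1}$ is a positive multiple of $\Pi_{J_{k-1}}y$, and it is nonzero because $\rho_{k-1}\ge\gamma_k$. The network thus computes the record $J_k$ of the ideal run, and (P3) applies. Since $\Pi_{J_k}\Pi_{J_{k-1}}=\Pi_{J_k}$, we get $r_k=\tau_k\Pi_{J_k}y$ with $\tau_k=t_{J_1}\cdots t_{J_k}$. This product is within $\delta$ of $1$.

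*Proof of (c).* Where $c_k>0$, the maps $r_0,\dots,r_k$ and their norms are $2\nu$-flat by (b). The wire $c_k$ is obtained from them through Lemma IV.4 and (6). That takes $\operatorname{poly}(s)$ sums, maxima and minima, with coefficients that are at most $2^{O(s)}$ and independent of $\delta$. So $c_k$ is $\Gamma$-flat for some $\Gamma=2^{\operatorname{poly}(s)}$ independent of $\delta$.

*Proof of (d).* Take a run that is clean for $y$. We claim that $c_k=\rho_{k-1}>0$ in each of its rounds. By induction, cleanliness gives $\gamma_k=\rho_{k-1}$. Also $2\nu c_{k-1}\ge\rho_{k-1}$: this is clear for $k=1$, and otherwise $\rho_{k-1}\le2\nu\rho_{k-2}=2\nu c_{k-1}$. The claim follows from (6).

The last residual of the run is zero. Let $k\ge1$ be the first index with $\rho_k\le\theta$. Then $c_k=\rho_{k-1}\ge\theta$. ■

### B. Combining the residuals

Different nodes have different factors $\tau_a$, so they lead to slightly different estimates of $F(y)$. A quick switch between two estimates would create a large slope. We avoid this by reconciling the estimates one scale at a time, beginning with the smallest.

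*Proof of Theorem V.2.* Take the network of Lemma V.3, with $\delta$ a power of two to be fixed below. Put $\Lambda=2^{s+2}$ and $\eta=\nu\Lambda\delta$, and assume $\eta\le1/3$. At $y=0$ both $F$ and any network without biases vanish, so let $y\ne0$.

Call node $a$ *live* if $c_a>0$, $\rho_a\le3c_a$ and $\rho_a\le\|y\|$. For a live node define

$$
F_a=G(y)\Pi_{J_a}y,\qquad\text{so that}\quad\|F_a\|\le2^{s+1}\rho_a .
$$

The node $o$ is live, and $F_o=F(y)$.

*Increments.* For any nodes $a,b$ define the wire

$$
\beta_{ab}=\max\{0,\ \rho_b-\rho_a/4,\ \rho_a/4-c_b\}.
$$

Evaluate (P2) on the two records at scale $\min\{c_a,c_b\}$, and call the result $\hat G_{ab}$. Let $\Delta_{ab}$ be its product with $r_a-r_b$, computed by Lemma IV.3 with $\lambda=11$.

Suppose that $a$ is live, $\rho_a>0$ and $\beta_{ab}\le\rho_a/8$. We then call $b$ *admissible* for $a$. In this case $\rho_b\le3\rho_a/8$ and $c_b\ge\rho_a/8$, so $b$ is live. Moreover $\|r_a-r_b\|\le11\min\{c_a,c_b\}$, so $\Delta_{ab}=\hat G_{ab}(r_a-r_b)$ exactly.

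Write $G'=G(y)P_{J_aJ_b}$. The vector $(\Pi_{J_a}-\Pi_{J_b})y$ lies in $\mathcal V_{J_a}+\mathcal V_{J_b}$. Hence $F_a-F_b=G'(r_a/\tau_a-r_b/\tau_b)$, and

$$
\Delta_{ab}-(F_a-F_b)=(\hat G_{ab}-G'/\tau_a)\,r_a-(\hat G_{ab}-G'/\tau_b)\,r_b.\tag{7}
$$

Both matrices on the right range over finite sets and have norm at most $\delta+2^{s+1}\nu\delta\le\eta$. Therefore, where $b$ is admissible for $a$, the map (7) is $2\eta\Gamma$-flat and has norm at most $\frac{11}8\eta\rho_a$.

*The recursion.* Set $\Phi_a^0=0$ and

$$
\Phi_a^{j+1}=\max_b\Big\{\operatorname{clip}\big(\Phi_b^j+\Delta_{ab},\Lambda\rho_a\big)-\Big(128\,\eta\,\beta_{ab}+32\Lambda\max\{\beta_{ab}-\tfrac{\rho_a}{16},0\}\Big)\mathbf 1\Big\},\tag{8}
$$

where $b$ ranges over all nodes. The penalty has a gentle part and a steep part. The gentle part removes a candidate from the maximum before the steep part begins to act.

*Claim.* Consider the set of $y$ at which $a$ is live and fewer than $j$ nodes $b$ have $\rho_b<\rho_a$. On this set $\Phi_a^j-F_a$ is $300\,j\eta\Gamma$-flat, and

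$$
\|\Phi_a^j-F_a\|\le3\eta\rho_a.\tag{9}
$$

The claim is vacuous for $j=0$. Assume it for $j$, and take a point of the set belonging to $a$ and $j+1$.

If $\rho_a=0$, all clips in (8) vanish and $\beta_{aa}=0$. Thus $\Phi_a^{j+1}=0=F_a$.

Now let $\rho_a>0$. An admissible $b$ is live and has $\rho_b<\rho_a$, so the induction hypothesis applies to it. Together with (7), this gives

$$
\|\Phi_b^j+\Delta_{ab}-F_a\|\le\big(\tfrac98+\tfrac{11}8\big)\eta\rho_a\le3\eta\rho_a.\tag{10}
$$

In particular the clip in (8) is inactive for admissible $b$. Fix one component of (8), and let $F_a$ denote that component. We distinguish three kinds of terms.

- Lemma V.3(d), with $\theta=\rho_a/4$, supplies a node with $\beta_{ab}=0$. Its term is at least $F_a-3\eta\rho_a$.
- If $\rho_a/16<\beta_{ab}\le\rho_a/8$, then (10) holds and the gentle penalty exceeds $8\eta\rho_a$. The term is below $F_a-5\eta\rho_a$.
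- If $\beta_{ab}>\rho_a/8$, the steep penalty exceeds $2\Lambda\rho_a$. The term is below $-\Lambda\rho_a\le F_a-3\eta\rho_a$, whatever the wires of $b$ contain.

The maximum is therefore attained at a node with $\beta_{ab}\le\rho_a/16$. The first case and (10) now give (9). For the maximizing node, in the chosen component,

$$
\Phi_a^{j+1}-F_a=(\Phi_b^j-F_b)+\big(\Delta_{ab}-(F_a-F_b)\big)-128\,\eta\,\beta_{ab}.
$$

By Lemma V.3(c), $\beta_{ab}$ is $2\Gamma$-flat where $c_a,c_b>0$. The right side is thus flat with constant $(300j+2+256)\eta\Gamma$. There are finitely many choices of $b$, so the claim follows.

Finally let $\Phi=\Phi_o^K$. By the claim, $\Phi-F$ is $300K\nu\Lambda\Gamma\delta$-flat on $\mathcal Y$. None of $K$, $\Lambda$ and $\Gamma$ depends on $\delta$. The constant is therefore at most $\varepsilon$ for some $\delta$ with $\log\frac1\delta=\operatorname{poly}(s,\log\frac1\varepsilon)$. The recursion has $K^3$ terms in total, so the size is polynomial. The shifts are the only random choice. ■

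## VI. Pivot rules for MPC laws and rational PWA maps

### A. Real data

We use two known facts. A rational convex QP can be solved exactly in polynomial time [13]. Also, for each $k$ there is an acyclic graph of size $\operatorname{poly}(k)$, with edges labelled by $\pm1$ or by entries of a $k\times k$ matrix, such that the determinant is the sum over source-to-sink paths of the products of the labels [12].

*Proof of Theorem III.2(i).* Put $y=d+Sx$ and $\mathcal Y=d+S\mathcal D\subseteq\mathbb R^p$. The optimality conditions of (2) are

$$
z=-H^{-1}N^\top\mu,\qquad y=\sigma-M\mu,\qquad0\le\mu\perp\sigma\ge0 .
$$

By regularity, $\mu$ is unique and bounded on $\mathcal Y$. The conditions are closed, so $F(y)=\mu$ is continuous. We give a pivot rule for $F$ with $s=\operatorname{poly}(p,\log\kappa)$.

Let $\mathcal A$ be as in Definition III.1, and let $\mathcal B=\{i:\mu_i>0\}\subseteq\mathcal A$. Define $G=G(y)$ by $(Gy')_{\mathcal B}=-M_{\mathcal B\mathcal B}^{-1}y'_{\mathcal B}$, with zero entries elsewhere. Then $Gy=\mu$ and $\|G\|_2\le\kappa$.

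Let $W$ have $i$-th column $-M\mathbf e_i$ for $i\in\mathcal B$, and $\mathbf e_i$ otherwise. Every $y'$ can be written as $\sigma'-M\mu'$, where $\mu'=Gy'$ is supported on $\mathcal B$ and $\sigma'=y'+M\mu'$ is supported off $\mathcal B$. Hence $W$ is invertible, with singular values in $[1/(2\kappa^2),2\kappa]$.

A record is a pair $J=(J_+,J_-)$ of disjoint index sets. It is valid at $y$ if $\mu_i>0$ on $J_+$ and $\sigma_i>0$ on $J_-$. Let $W_J$ have the columns $-M\mathbf e_i$ for $i\in J_+$ and $\mathbf e_i$ for $i\in J_-$, and let $\mathcal V_J$ be its range. For a valid record, $W_J$ consists of columns of $W$ and obeys the same singular value bounds.

*(P1).* Let $\rho=\|\Pi_Jy\|\in(0,\kappa]$ and $\bar r=\Pi_Jy/\rho$. Write $\bar r=\bar\sigma-M\bar\mu$ with $\bar\mu=G\bar r$. Call the indices outside $J_+\cup J_-$ *undecided*. Since $\bar r-y/\rho\in\mathcal V_J$, the pair $(\bar\mu,\bar\sigma)$ agrees with $(\mu,\sigma)/\rho$ at undecided indices. Also $\bar\sigma_i=0$ on $J_+$ and $\bar\mu_i=0$ on $J_-$. These are the optimality conditions showing that $\bar\mu$ solves

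$$
\min_w\ \tfrac12w^\top Mw+\bar r^\top w\quad\text{s.t.}\quad w_i=0\ \ (i\in J_-),\qquad w_i\ge0\ \ (i\text{ undecided}).\tag{11}
$$

Let $\iota=1/(40p^2\kappa^5)$, and take $s$ large enough that $\|g-\bar r\|_2\le\iota$. Fix a rational $\tilde M\succ0$ of length $\operatorname{poly}(p,\log\kappa)$ with $\|\tilde M-M\|_2\le\iota$. The circuit solves (11) with $(\tilde M,g)$ in place of $(M,\bar r)$.

To locate its solution, temporarily add the constraints $w_i=0$ for $i\notin\mathcal A$, which $\bar\mu$ satisfies. Let $\tilde\mu$ minimize this restricted perturbed problem, and put $\tilde\sigma=g+\tilde M\tilde\mu$. Adding the variational inequalities for $\bar\mu$ and $\tilde\mu$ gives

$$
(\tilde\mu-\bar\mu)^\top\tilde M(\tilde\mu-\bar\mu)\le\iota\,(1+\|\bar\mu\|_2)\,\|\tilde\mu-\bar\mu\|_2 .
$$

We have $\tilde M_{\mathcal A\mathcal A}\succeq I/(2\kappa)$ and $1+\|\bar\mu\|_2\le2p\kappa$. Consequently

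$$
\|\tilde\mu-\bar\mu\|_2\le4p\kappa^2\iota,\qquad\|\tilde\sigma-\bar\sigma\|_2\le10p\kappa^3\iota=\frac1{4p\kappa^2}.\tag{12}
$$

For undecided $i\notin\mathcal A$ we have $\bar\sigma_i=\sigma_i/\rho>\kappa^{-2}$, and so $\tilde\sigma_i>0$. Thus $\tilde\mu$ satisfies the optimality conditions without the added constraints. By uniqueness it is the solution found by the circuit.

Since $\Pi_J$ fixes $\bar r$ and annihilates $W_J$,

$$
1\le\|\bar r\|_2\le\sum_{i\text{ undecided}}(\bar\sigma_i+\kappa\bar\mu_i).
$$

By complementarity, some undecided $\bar\mu_i$ or $\bar\sigma_i$ is at least $1/(p\kappa)$. The circuit selects the largest undecided entry of $\tilde\mu$ or $\tilde\sigma$, and adds its index to $J_+$ or $J_-$ respectively. By (12), the corresponding exact entry is positive. The new record is therefore valid, and it adds an independent column of $W$.

*(P2).* The union $J''$ of two valid records $J,J'$ is valid, and

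$$
GP_{JJ'}=(GW_{J''})\,(W_{J''}^\top W_{J''})^{-1}W_{J''}^\top .
$$

The first factor can be read from the record, because $G(-M\mathbf e_i)=\mathbf e_i$ on $J''_+$ and $G\mathbf e_i=0$ on $J''_-$. By the singular value bounds, the product can be computed to accuracy $\delta$ from a stored approximation of $M$ with $\operatorname{poly}(s,\log\frac1\delta)$ bits.

*(P3).* Let $V=[-M\ \ I]$, and let $E$ be the diagonal $0/1$ matrix that selects the columns of $W_J$ from $V$. Put $Z=EV^\top VE+I-E$. Then $\det Z=\det(W_J^\top W_J)$, and

$$
(\det Z)\,\Pi_J=(\det Z)\,I-VE\operatorname{adj}(Z)EV^\top.\tag{13}
$$

Each entry of $Z$ is a sum of at most two terms, each a fixed real number times a Boolean function of $J$. By Lemma IV.3, a network can multiply a wire by such an entry exactly, using those real numbers as weights. Passing a wire through the graph of [12] then multiplies it by $\det Z$, or by any cofactor of $Z$. All intermediate values are at most $2^{\operatorname{poly}(s)}c$, so one constant $\lambda=2^{\operatorname{poly}(s)}$ suffices in Lemma IV.3. The network thus applies (13) to $r$ exactly.

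Finally, $\det Z$ lies between $(2\kappa^2)^{-2p}$ and $(2\kappa)^{2p}$. A circuit can therefore compute a dyadic number $\vartheta_J$ with $|\vartheta_J\det Z-1|\le\delta$. Multiplication by it gives (P3), with $t_J=\vartheta_J\det Z$.

Apply Theorem V.2 with accuracy $\varepsilon/(np\kappa^2)$, and substitute $-H^{-1}N^\top\Phi(d+Sx)$ for $z(x)$ in (3). Lemma IV.2 and Definition III.1 give (4). ■

### B. Rational data

Here we use the following result [14, Prop. 1.39]. Given rational $g\in\mathbb R^\nu$ and rational $\alpha\in(0,1)$, one can find in polynomial time $w\in\mathbb Z^\nu$ and an integer $q$ with

$$
\|qg-w\|\le\alpha,\qquad 1\le q\le2^{\nu^2}\alpha^{-\nu}.
$$

*Proof of Theorem III.3.* Put $\nu=n+1$, $y=(x,1)$, $\mathcal Y=\mathcal D\times\{1\}$ and $F(y)=f(x)$. Let $\mathcal H$ be the set of integer linear forms on $\mathbb R^\nu$ with coefficients bounded by $\Theta=2^{4b\nu}$. Up to positive factors, it contains the last coordinate, the homogenized inequalities of $\mathcal D$, and the rows of all differences of two pieces of $f$.

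The points of $\mathcal Y$ with the same signs as $y$ on $\mathcal H$ form a convex set. On it, two pieces agree everywhere or nowhere. By continuity, $F$ therefore coincides there with a single piece, whose homogenized matrix we call $G(y)$.

Call a nonzero $v=(v',v_0)\in\mathbb Z^\nu$ *conformal* to $y$ if, for every $h\in\mathcal H$, either $h(v)=0$ or $h(v)h(y)>0$. Such a vector satisfies $v_0\ge0$ and the homogenized inequalities of $\mathcal D$. Since $\mathcal D$ is bounded, $v_0>0$ and $v'/v_0\in\mathcal D$. For every $\theta>0$, the vector $v+\theta y$ has the same signs as $y$. Normalizing it and letting $\theta\to0$ gives

$$
G(y)\,v=v_0\,f(v'/v_0).\tag{14}
$$

Set $\alpha=1/(4\nu\Theta)$, $\bar q=2^{\nu^2}\alpha^{-\nu}+1$ and $\Xi=3\nu^2\Theta\bar q$. A record is a list of independent integer vectors $v^1,\dots,v^k$ with $\|v^i\|\le\Xi^i$, and $\mathcal V_J$ is their span. It is valid at $y$ if all the vectors are conformal to $y$. Records have length $\operatorname{poly}(n,b)$, which fixes $\ell_0$. Choose $s=\operatorname{poly}(n,m,b,s_0)$ large enough to store a record, and such that $s\ge s_0$ and $\bar q\,2^{-s}\le\alpha$.

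*(P1).* Let $\bar r=\Pi_Jy/\|\Pi_Jy\|$. Apply [14] to $g$. The resulting $q$ and $w$ satisfy $\|q\bar r-w\|\le1/(2\nu\Theta)$ and $\|w\|\le\bar q$. Append to the record the vector

$$
v^{k+1}=w+(1+\nu\Theta\bar q)\sum_{i\le k}v^i,
$$

whose norm is at most $\Xi^{k+1}$. We have $\bar r\perp\mathcal V_J$ and $\bar r^\top w\ge q\|\bar r\|_2^2-\frac12>0$, so $v^{k+1}\notin\mathcal V_J$. To check that it is conformal, let $h\in\mathcal H$.

- If $h$ does not vanish on $\mathcal V_J$, then $h(\sum_iv^i)$ is a nonzero integer with the sign of $h(y)$. Since $|h(w)|\le\nu\Theta\bar q$, the value $h(v^{k+1})$ has that sign as well.
- If $h$ vanishes on $\mathcal V_J$, then $h(\bar r)$ has the sign of $h(y)$. The integer $h(v^{k+1})=h(w)$ is within $1/2$ of $q\,h(\bar r)$. It is therefore zero or has the sign of $h(y)$.

*(P2).* By (14), the given circuit yields $G(y)v$ for every vector $v$ in either record. Rational linear algebra then gives $G(y)P_{JJ'}$ exactly, and we round it.

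*(P3).* A circuit computes a common denominator $q_J$ of the entries of $\Pi_J$, and a dyadic number $\vartheta_J$ with $|\vartheta_Jq_J-1|\le\delta$. The matrix $\vartheta_Jq_J\Pi_J$ is dyadic, so Lemma IV.3 applies it exactly.

All these blocks can be constructed in polynomial time. Since $\|y\|\le2^{\operatorname{poly}(n,b)}$ on $\mathcal Y$, Theorem V.2 and Lemma IV.2 complete the proof. ■

*Proof of Theorem III.2(ii).* The data of (2) have length $\operatorname{poly}(\ell,T)$. The set $\mathcal X_T$ is a projection of a polytope of polynomial length. Its vertices therefore have polynomial length, and so it is described by inequalities each of polynomial length [15, Thm. 10.2].

By Carathéodory's theorem, an optimal multiplier can be supported on a set $\mathcal B$ of independent active rows. Then

$$
z(x)=H^{-1}N_{\mathcal B}^\top M_{\mathcal B\mathcal B}^{-1}(d+Sx)_{\mathcal B}.
$$

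Thus $z$ and $u_{\rm MPC}$ are $b$-bit PWA maps with $b=\operatorname{poly}(\ell,T)$. Both can be evaluated in polynomial time [13], and Theorem III.3 applies. ■

## VII. Discussion of Lipschitz-accurate controllers

### A. What the network inherits

Condition (4) transfers incremental properties that a uniform error bound does not. The maximal gains of $u_{\rm NN}$ and $u_{\rm MPC}$ on $\mathcal D$ differ by at most $\varepsilon$. Their Jacobians differ by at most $\varepsilon$ at every interior point where both exist, however close that point is to a change of active set. If the MPC closed-loop map has Lipschitz constant $\gamma$ on $\mathcal D$, the network closed-loop map has Lipschitz constant at most $\gamma+\|B\|\varepsilon$.

### B. Relation between the two certificates

For $b$-bit PWA maps, one sufficiently accurate uniform approximation yields Lipschitz approximations of every accuracy. The values of $f$ at points of length at most $\ell_0$ have denominators bounded by some $q_0=2^{\operatorname{poly}(n,b)}$. Suppose that a rational network of length $s_1$ has worst-case error below $1/(2q_0^2)$. Evaluating it and rounding by continued fractions recovers those values exactly. Theorem III.3 then gives a network of length $\operatorname{poly}(n,m,b,s_1,\log\frac1\varepsilon)$ that satisfies (4).

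### C. Limitations

The polynomials have large degree, which we have not optimized, and the networks are deep. We do not claim that they are faster than a QP solver. Proposition II.3 also shows that global Lipschitz accuracy is fragile for any network, since a generic perturbation of the biases destroys it. Our results concern what networks can represent, and do not say that training will find these networks.

## VIII. Conclusion and Outlook

Both error measures of Fabiani and Goulart can be made exponentially small by ReLU networks of polynomial size, without enumerating the regions of the MPC law. This holds on the whole feasible set for rational data. For real data it holds on convex sets where the problem is $\kappa$-regular, at a cost polylogarithmic in $\kappa$.

We do not know whether LICQ can be dropped for real data, or whether the dependence on $\log\kappa$ can be removed. It would also be useful to make the choice of shifts deterministic, and to find a version of the construction small enough for embedded use.

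## Appendix

*Proof of Proposition II.3.* Let $\mathcal F$ be the common face. Fix a neuron and an activation pattern of the neurons that precede it. With this pattern frozen, the pre-activation of the neuron is affine in $x$. Given the other biases, it vanishes identically on $\mathcal F$ for at most one value of the neuron's own bias.

There are finitely many neurons and patterns. For almost every choice of biases, there is hence a relative interior point of $\mathcal F$ at which none of these affine functions vanishes. Near that point the network is affine, with some gain $K_0$. Therefore

$$
\mathcal L(e,\mathcal D)\ge\max_{i=1,2}\|K_0-K_i\|\ge\tfrac12\|K_1-K_2\|.\qquad■
$$

*Proof of Corollary III.4.* The largest uniform slack attainable in (2), truncated at $1$, is a positive concave function of $x\in\mathcal X$. Its minimum is attained at a vertex, where it is the value of a linear program of polynomial length. Moreover $d>0$ by Standing Assumption II.1. So there is a power of two $\sigma_0\ge2^{-\operatorname{poly}(\ell,T)}$ such that $d-\sigma_0\mathbf 1\ge0$ and (2) remains feasible on $\mathcal X$ when $d$ is replaced by $d-\sigma_0\mathbf 1$.

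Let $z^\circ(x)$ be the optimizer of this tightened problem. Both $z$ and $z^\circ$ vanish at the origin, and both are Lipschitz with a constant $L_z\le2^{\operatorname{poly}(\ell,T)}$. As in the proof of Theorem III.2(ii), there are networks $\hat z$ and $\hat z^\circ$ whose errors have Lipschitz constant at most $\delta$ on $\mathcal X$. After subtracting their values at the origin, the errors are at most $\delta\|x\|$.

For $\theta\in(0,1)$ put $z_{\rm NN}=(1-\theta)\hat z+\theta\hat z^\circ$, and define $u_{\rm NN}$ by (3) with $z_{\rm NN}$ in place of $z$. Then

$$
d+Sx-Nz_{\rm NN}(x)\ge\big(\theta\sigma_0-\|N\|\,\delta\,\|x\|\big)\mathbf 1,\qquad\mathcal L(e,\mathcal X)\le\delta+2\theta L_z .
$$

Given $\varepsilon'\in(0,1)$, choose first $\theta$ and then $\delta$ so that the first bound is nonnegative on $\mathcal X$ and the second is at most $\varepsilon'$. The planned input sequence is then feasible for (1), which gives both inclusions. Also $\|e(x)\|\le\varepsilon'\|x\|$.

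The cost $V_T(x)$ is a quadratic form in $(x,z(x))$. Hence, for some $c_2\le2^{\operatorname{poly}(\ell,T)}$ and all $x,x'\in\mathcal X$,

$$
|V_T(x)-V_T(x')|\le c_2\,(\|x\|_2+\|x'\|_2)\,\|x-x'\|_2 .
$$

Apply this to the successors of $x$ under the two controllers. With (5), we obtain

$$
V_T(Ax+Bu_{\rm NN}(x))\le V_T(x)-(c_1-c_3\varepsilon')\|x\|_2^2
$$

for some $c_3\le2^{\operatorname{poly}(\ell,T)}$. The same two inequalities give $c_1\|x\|_2^2\le V_T(x)\le c_2\|x\|_2^2$. Taking $\varepsilon'\le c_1/(2c_3)$, and small enough for (4), proves exponential stability on $\mathcal X$ within the stated size bound. ■
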